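# Approximation Schemes for Spanning Survivable Networks with Few Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1,2)-survivable network design problem asks for a cheapest connected spanning subgraph in which any two of $k$ given terminals are joined by two edge-disjoint paths. For arbitrary nonnegative costs and every fixed $\varepsilon>0$, we give a deterministic $(1+\varepsilon)$-approximation algorithm. Its running time is $k^{O(k)}$ times a polynomial whose degree depends on neither $k$ nor $\varepsilon$. In time $3^k$ times a polynomial, we come within $O(k)\theta$ of the optimum, where $\theta$ is the largest edge cost in a minimum spanning tree. When an edge may be bought several times, we obtain a similar approximation scheme for any bounded edge-connectivity requirements between the terminals. All three algorithms are built on the problem with two terminals.

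## 1. Introduction

A communication network has to reach all of its sites, but often only a few of them need protection against the failure of a link. It is natural to ask whether the difficulty of designing the network depends on the number of protected sites rather than on the size of the whole.

We use the low-connectivity model surveyed by Grötschel, Monma and Stoer [11]. Let $G=(V,E)$ be an undirected graph with rational costs $c(e)\ge0$, and let $T\subseteq V$ be a set of $k\ge2$ *terminals*. A set $H\subseteq E$ is *survivable* if $(V,H)$ is connected and contains two edge-disjoint paths between any two terminals. The *(1,2)-survivable network design problem*, or SNDP, is to find a survivable set of minimum cost. This cost is denoted by opt. For $T=V$ the problem has no polynomial-time approximation scheme unless P = NP [8].

Much of the work on the SNDP is polyhedral. Kerivin and Mahjoub [13] separated its partition inequalities in polynomial time. Barahona and Kerivin [4] did so faster, by showing that partitions which separate two fixed terminals can be optimized with submodular flows. They also proved that the corresponding problem with three terminals is NP-hard.

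A similar contrast appears in work on the design problem itself. Arkin and Hassin [2] solved it exactly for two terminals, with any connectivity requirement between them. Under the triangle inequality, they gave constant-factor approximations for requirement two among at most five terminals and for requirement three among three terminals. For general costs, Jain's algorithm [12] has ratio 2. We know of no published approximation scheme even for three terminals.

Other work treats networks that need not span the graph. This includes 2-connected Steiner subgraphs with a constant number of terminals [3], networks with a bounded number of edges [7], and the recent algorithm of Zhao and Xiao [19] for a fixed number of disjoint paths of minimum total length, whose exponent grows with the number of paths. The spanning condition adds a difficulty of its own. A path between terminals saves the cost of attaching the nodes it visits, and different paths compete for these savings.

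We show that the two-terminal problem suffices to approximate the general one. Below, poly is a polynomial in the input length whose degree is an absolute constant, and the algorithms are deterministic.

- For every fixed $\varepsilon>0$, the SNDP can be approximated within $1+\varepsilon$ in time $k^{O(k)}\,\mathrm{poly}$ (Theorem 2). No triangle inequality is assumed, and each edge is used at most once. The time is polynomial up to $k=O(\log n/\log\log n)$, where $n=|V|$.
- In time $3^k\,\mathrm{poly}$ one can find a survivable set of cost at most $\mathrm{opt}+168k\theta$, where $\theta$ is the largest cost in a minimum spanning tree (Theorem 1).
- If edges may be bought several times, as in [10], there is also a scheme with running time $k^{O(k)}\,\mathrm{poly}$ for arbitrary requirements between pairs of terminals, bounded by a constant $R$ (Theorem 3).

The constants in $O(k)$ in the two schemes depend on $\varepsilon$, and on $R$ in the last one.

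Section 2 recalls the two-terminal problem. Section 3 turns the SNDP into the problem of adding a few links to a forest. Section 4 shows how to choose these links, and Section 5 completes the first scheme. Higher requirements are the subject of Section 6, and Section 7 discusses the limits of the results.

We close with some conventions. Graphs may have parallel edges, and we assume that $E$ is survivable when discussing the SNDP. We write $c(H)=\sum_{e\in H}c(e)$ and often identify a subgraph with its edge set. An edge *crosses* $W\subseteq V$ if exactly one of its ends is in $W$. A connected spanning subgraph is survivable exactly when none of its bridges separates two terminals. Throughout, $0<\varepsilon\le1$.

## 2. Networks with two terminals

### 2.1. Preliminaries

The following result is due to Arkin and Hassin. We include a short derivation of the form that we need.

**Lemma 1.** [2]. *Given nodes $a\ne b$ and an integer $q\ge1$, a cheapest connected spanning subgraph with $q$ edge-disjoint $ab$-paths can be found in polynomial time, if one exists.*

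*Proof.* Replace each edge by two opposite arcs of the same cost. For $\emptyset\ne W\subseteq V\setminus\{a\}$, let $p(W)=q$ if $b\in W$, and $p(W)=1$ otherwise. Consider the vectors $0\le x\le1$ that give weight at least $p(W)$ to the arcs entering each $W$. The function $p$ is integral and supermodular on intersecting pairs, so this polytope is integral by a theorem of Frank [9] (see also [17, Chapter 60]). Its separation problem reduces to minimum cuts, so we can find a cheapest feasible arc set.

The edges underlying a feasible arc set form a solution. Conversely, any solution gives a feasible arc set of no greater cost: direct $q$ paths from $a$ to $b$, and direct away from them a forest that reaches all other nodes. $\square$

We call this the *two-terminal problem*. We also need an elementary fact about sequences.

**Lemma 2.** *Let $a_1\ge a_2\ge\dots\ge0$ have finite sum $A$, let $p\ge1$ be an integer, and let $\eta>0$. There is an integer $h$ with $0\le h\le pe^{1/\eta}$ and $(p+h)a_{h+1}\le\eta A$.*

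*Proof.* Otherwise, with $h_0=\lfloor pe^{1/\eta}\rfloor$,
$$A>\eta A\sum_{h=0}^{h_0}\frac1{p+h}\ge\eta A\ln\frac{p+h_0+1}{p}\ge A.\qquad\square$$

### 2.2. The present study

One could buy a minimum spanning tree and then add edges to protect the terminals. This ignores the many tree edges that the added edges may make unnecessary. We shall see that almost all of these savings can be collected along a few paths of the tree, and that along each path they are found by Lemma 1. Each path can then be represented by one artificial link, whose cost includes the savings. The error is a bounded number of tree edges per link. Expensive tree edges would make this error too large, so we leave them out and work with a forest.

## 3. A forest augmentation formulation

### 3.1. Preliminaries

Fix a threshold $\theta\ge0$. Let $F$ be a minimum cost maximal forest among the edges of cost at most $\theta$. The components of $(V,F)$ are called *trees*. An edge is *inner* if its ends lie in one tree, and *outer* otherwise. Outer edges cost more than $\theta$. The path of $F$ between $u$ and $v$ is denoted by $F[u,v]$, or by $F[e]$ if $e=uv$.

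For a set $K$ of inner edges, define its *excess* by
$$\mathrm{ex}(K)=\min_H\ c(H)-c(F),\tag{1}$$
where $H\supseteq K$ ranges over the edge sets having the same components as $F$. The excess is nonnegative and nondecreasing. The next lemma uses a familiar submodularity property of spanning tree costs, also used for Steiner trees [18].

**Lemma 3.**

(a) *A minimizer $H\subseteq K\cup F$ of (1) can be found in polynomial time.*

(b) *Every inner edge $e$ satisfies $c(e)\le\mathrm{ex}(\{e\})+\theta$.*

(c) *If $K_1,\dots,K_m$ are disjoint subsets of $K$, then $\sum_i\mathrm{ex}(K_i)\le\mathrm{ex}(K)$.*

*Proof.* We complete $K$ by the greedy algorithm. An inner edge $e\notin F$ costs at least as much as every edge of $F[e]$, so only edges of $F$ need to be added. This gives (a).

Let $\rho$ be the rank function of the graphic matroid, and let $E_x$ be the set of inner edges of cost at most $x$. The greedy algorithm adds $\rho(F)-\rho(K\cup E_x)$ edges of cost greater than $x$. Hence
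$$\mathrm{ex}(K)=c(K)-\int_0^\theta\bigl(\rho(K\cup E_x)-\rho(E_x)\bigr)\,dx.$$
The integrand is at most $|K|$ and is subadditive in $K$. This gives (b) and, with monotonicity, (c). $\square$

### 3.2. Segments

A *segment* is a path $I$ of $F$ with at least one edge. Let $C$ be its tree, and delete the edges of $I$ from $C$. The node sets $A_I$ and $B_I$ of the components containing the two ends of $I$ are its *sides*. Put $X_I=V(C)\setminus(A_I\cup B_I)$.

The *body* $N_I$ is the subtree formed by $I$ and the branches attached to its internal nodes. Its nodes are those of $X_I$ and the two ends of $I$. We shall use the following observation.

> (∗) A path of $F$ that has edges both inside and outside $N_I$ contains the first or the last edge of $I$.

A *crossing* of $I$ is the union of two edge-disjoint paths of $G$ from $A_I$ to $B_I$ whose internal nodes are in $X_I$. A set of inner edges *doubles* $I$ if it contains a crossing of $I$. It then doubles every subsegment of $I$, since shortening a segment enlarges its sides.

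**Lemma 4.** *Given a crossing $K$ of $I$, one can find in polynomial time a connected graph $H^0\subseteq E$ with node set $V(N_I)$ such that*
$$c(H^0\cup K)\le c(N_I)+\mathrm{ex}(K)+4\theta.$$

*Proof.* Let $K^0$ consist of the edges of $K$ with both ends in $V(N_I)$. Only the first and last edges of the two paths can be missing, so $|K\setminus K^0|\le4$.

Take a minimizer $H\subseteq K^0\cup F$ for $\mathrm{ex}(K^0)$. The edges of $F\setminus N_I$ are bridges of $K^0\cup F$, so they belong to $H$. The other edges of $H$ form a connected graph $H^0\supseteq K^0$ on $V(N_I)$, of cost $c(N_I)+\mathrm{ex}(K^0)$. Now add $K\setminus K^0$ and apply Lemma 3(b) and (c). $\square$

**Lemma 5.** *If $I$ has a crossing, one can find in polynomial time a crossing $K_I$ with $\mathrm{ex}(K_I)\le\mathrm{ex}(K)+4\theta$ for every crossing $K$ of $I$.*

*Proof.* In the subgraph induced by $V(C)$, shrink each side to one node. Solve the two-terminal problem for these nodes with $q=2$. Its solution $H$ contains a crossing $K_I$. The set $H\cup(F\setminus N_I)$ has the same components as $F$, so $\mathrm{ex}(K_I)\le c(H)-c(N_I)$. For any crossing $K$, the set $H^0\cup K$ of Lemma 4 is feasible for the same two-terminal problem. The bound follows. $\square$

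One network may double several segments using common edges. The next lemma removes this sharing.

**Lemma 6.** *Let $P_1,\dots,P_m$ be segments with pairwise edge-disjoint bodies, all doubled by a set $K$ of inner edges. One can find in polynomial time a set $L\subseteq K\setminus F$, possibly empty subpaths $I_i\subseteq P_i$, and a crossing $K_i$ of each nonempty $I_i$, such that*

(a) *$|L|\le2m$, and every edge of $P_i\setminus I_i$ lies on $F[e]$ for some $e\in L$;*

(b) *$c(L)+\sum_i\mathrm{ex}(K_i)\le\mathrm{ex}(K)+2m\theta$.*

*Proof.* Call $e\in K$ *shared* if $F[e]$ has edges in two of the bodies. By (∗), the edges that such a path has in $P_i$ form an initial or a final part of $P_i$. For each $i$, put in $L$ a shared edge giving the longest initial part and one giving the longest final part, when these exist. Let $I_i$ consist of the edges of $P_i$ that lie on $F[e]$ for no shared edge $e$. Then (a) holds.

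For each nonempty $I_i$, choose a crossing $K_i\subseteq K$. An edge $e\in K_i$ has an end in $X_{I_i}$ or joins the two sides, so $F[e]$ has an edge in $N_{I_i}\subseteq N_{P_i}$. If $e$ were shared, (∗) would place an edge of $I_i$ on $F[e]$, contrary to the definition of $I_i$. Thus no $K_i$ contains a shared edge. It follows that the $K_i$ are disjoint from each other and from $L$. Lemma 3 gives (b). $\square$

The segments to which we apply this lemma arise as follows. For $Z\subseteq V$, take the union of the paths of $F$ between nodes of $Z$. Cut this forest at the nodes of $Z$ and at its nodes of degree at least three. We obtain at most $2|Z|$ paths, called the *$Z$-segments*. Their bodies are pairwise edge-disjoint, and $X_P\cap Z=\emptyset$ for each of them.

### 3.3. The formulation

The edges of $E\setminus F$ are called *real links*. For every segment $I$ that has a crossing, we introduce a *virtual link* $e_I$ between its ends, with cost $c(e_I)=\mathrm{ex}(K_I)$. A set $J$ of links is *feasible* if the graph $(V,F\cup J)$ is survivable. The next two lemmas convert networks into feasible link sets and back.

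**Lemma 7.** *If a survivable set $H$ has at most $h$ outer edges, there is a feasible set $J$ with*
$$|J|\le6k+13h,\qquad c(F)+c(J)\le c(H)+(12k+25h)\theta.$$

*Proof.* Let $O$ and $K$ be the sets of outer and inner edges of $H$. The graph $(V,K)$ has at most $h+1$ components, so adding at most $h$ edges of $F$ gives it the components of $F$. Hence
$$\mathrm{ex}(K)\le c(K)-c(F)+h\theta.$$

Let $Z$ consist of the terminals and the ends of the edges of $O$. Apply Lemma 6 to the $m\le2k+4h$ $Z$-segments that $K$ doubles. Let $J$ consist of $O$, $L$, and the links $e_{I_i}$ for nonempty $I_i$. Then $|J|\le h+3m$, and Lemma 5 gives
$$c(J)\le c(O)+\mathrm{ex}(K)+6m\theta.$$
Both bounds follow. Notice that every edge of a doubled $Z$-segment lies on a cycle of $F\cup J$.

The graph $F\cup J$ is connected because $F\cup O$ is. Suppose that it has a bridge $g$ separating two terminals, and let $W$ be one of the two components left by deleting $g$. If $g$ is a link, then $W$ is a union of trees. In that case $g$ is the only edge of $H$ that can cross $W$, which is impossible.

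So $g$ belongs to a tree $C$. Both components of $C-g$ meet $Z$, since each contains a terminal or is joined to another tree by an edge of $O$. Therefore $g$ lies on a $Z$-segment $P$, say with $A_P\subseteq W$, and $K$ does not double $P$. By Menger's theorem there is a set $U$, with $A_P\subseteq U\subseteq V(C)\setminus B_P$, that is crossed by at most one edge of $K$.

The set $W'=(W\setminus V(C))\cup U$ differs from $W$ only within $X_P$, which avoids $Z$. So $W'$ separates two terminals and is crossed by no edge of $O$. It splits no tree other than $C$. Hence at most one edge of $H$ crosses $W'$, a contradiction. $\square$

**Lemma 8.** *From a feasible set $J$ one can construct in polynomial time a survivable set $H\subseteq E$ with*
$$c(H)\le c(F)+c(J)+(12k+24|J|)\theta.$$

*Proof.* Let $J_r$ and $J_v$ be the sets of real and virtual links of $J$. Let $Z$ consist of the terminals and the ends of all links of $J$. There are $m\le2k+4|J|$ $Z$-segments, and the segment of every link of $J_v$ is a union of some of them.

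Assign each $Z$-segment contained in the segment of some $e_I\in J_v$ to one such link. For each $e_I\in J_v$, apply Lemma 6 to $K_I$ and the segments assigned to $e_I$. Altogether we obtain a set $L$, and segments $I_i$ with edge-disjoint bodies $N_i$ and crossings $K_i$, such that
$$c(L)+\sum_i\mathrm{ex}(K_i)\le c(J_v)+2m\theta.$$
Let $H_i^0$ be given by Lemma 4 for $K_i$, and put
$$F'=\Bigl(F\setminus\bigcup_iN_i\Bigr)\cup\bigcup_iH_i^0,\qquad H=F'\cup J_r\cup L\cup\bigcup_iK_i.$$
Then $c(H)\le c(F)+c(J)+6m\theta$, as required.

The set $F'$ has the same components as $F$, so $H$ is connected. Two bodies have at most one common node, so the sets $H_i^0$ are disjoint. Suppose that some $W$ separates two terminals and is crossed by only one edge $g$ of $H$.

*Case 1. The edge $g$ belongs to no $H_i^0$.* Then $W$ splits no body $N_i$, so no edge of $F\cup J_r$ other than $g$ crosses $W$. As $J$ is feasible, some $e_I\in J_v$ crosses $W$. An edge of $I$ then crosses $W$, and this edge must be $g$. Thus $g$ lies in an assigned $Z$-segment but in none of the $I_i$. By Lemma 6(a), $g$ lies on $F[e]$ for some $e\in L$. The path $F[e]$ crosses $W$ exactly once, so $e$ crosses $W$ too, a contradiction.

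*Case 2. The edge $g$ belongs to $H_i^0$.* Let $C$ be the tree containing $I_i$. Each side of $I_i$, and the node set of each other tree, is connected in $F'\setminus H_i^0$. So $W$ splits none of these sets. Since $K_i\subseteq H$, it does not separate the two sides of $I_i$ either, and we may assume that it contains both.

The set $W'=W\cup V(C)$ is a union of trees and agrees with $W$ on $Z$. It therefore separates two terminals. An outer link of $J$ crossing $W'$ would also cross $W$, which is impossible because $g$ is inner. Hence $F\cup J$ is disconnected, a contradiction. $\square$

When $F$ is a single tree, the links can be chosen exactly. We use a version of the reduction from augmentation to Steiner trees of Basavaraju et al. [5].

**Theorem 1.** *Let $\theta$ be the largest edge cost in a minimum spanning tree of $G$. A survivable set of cost at most $\mathrm{opt}+168k\theta$ can be found in time $3^k\,\mathrm{poly}$.*

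*Proof.* With this threshold, $F$ is a spanning tree. Form a bipartite graph in which each link $e$ is adjacent to the nodes of $F[e]$. Give the link weight $c(e)+24\theta$, and give the nodes of $V$ weight zero.

A set $J$ is feasible exactly when every edge of $F$ separating two terminals lies on $F[e]$ for some $e\in J$. This holds exactly when $V\cup J$ connects the terminals in the bipartite graph. The Dreyfus–Wagner recursion [6], with weights on nodes, finds such a set $J$ of minimum weight in time $3^k\,\mathrm{poly}$. By Lemma 7 with $h=0$,
$$c(F)+c(J)+24|J|\theta\le\mathrm{opt}+12k\theta+144k\theta.$$
Lemma 8 completes the proof. $\square$

## 4. An algorithm for choosing few links

When $F$ has several trees, a link need not close a cycle on its own, and the preceding reduction no longer applies. We use ears instead. Marx and Végh [15] studied related problems, in which a bounded number of links must raise the connectivity of the entire graph.

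### 4.1. Preliminaries

For $U\subseteq V$, let $\mathrm{hull}(U)$ be the set of nodes on paths of $F$ between two, possibly equal, nodes of $U$. A tree is *reached* if it meets $U$. An *ear* for $U$ is a sequence of distinct links $u_1v_1,\dots,u_pv_p$ with the following properties.

1. For $i<p$, the nodes $v_i$ and $u_{i+1}$ lie in a common tree. These $p-1$ trees are distinct and are not reached.
2. The nodes $u_1$ and $v_p$ lie in reached trees.
3. If $u_1$ and $v_p$ lie in the same tree, then $F[u_1,v_p]$ meets $\mathrm{hull}(U)$.

The ear is *closed* if $u_1$ and $v_p$ lie in the same tree, and *open* otherwise.

Fix $t_0\in T$. An *ear sequence* starts with $U=\{t_0\}$, and repeatedly takes an ear for $U$ and adds the ends of its links to $U$. It is *complete* if $T\subseteq\mathrm{hull}(U)$ at the end.

**Lemma 9.** *Suppose that $F\cup J$ is connected. If $J$ contains a complete ear sequence, then $J$ is feasible. Conversely, a feasible $J$ contains a complete ear sequence in which no link is repeated.*

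*Proof.* Let $S$ be the 2-edge-connected component of $F\cup J$ containing $t_0$. A path between two nodes of $S$ stays in $S$, and so does a cycle that meets $S$. In particular, $U\subseteq S$ implies $\mathrm{hull}(U)\subseteq S$. With paths of $F$, an open ear extends to a path between two nodes of $U$, and a closed ear extends to a cycle meeting $\mathrm{hull}(U)$. So $U$ stays in $S$ throughout the sequence. This proves the first assertion.

For the converse, suppose that some terminal lies outside $Y=\mathrm{hull}(U)$. Shrink $Y$ to a node $y$ and delete loops. Then $F$ becomes a forest in which the reached trees are merged into one. The terminal has two edge-disjoint paths to $y$, so there is a cycle through $y$. Choose such a cycle $Q$ with as few links as possible.

We claim that $Q\cap D$ is connected or empty for every tree $D$ of the new forest. Otherwise $D$ has a path joining two components of $Q\cap D$ and meeting $Q$ only at its ends. Both arcs of $Q$ between these ends contain a link. One of the arcs contains $y$, and together with the path it forms a cycle through $y$ with fewer links.

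Read the links of $Q$ in order, starting from $y$. The claim gives properties 1 and 2. The path of the merged tree between $u_1$ and $v_p$ contains $y$, which gives property 3. These links have not been used before, because all earlier links became loops. We can therefore continue until the sequence is complete. $\square$

The requirement that a path meet a given set involves both ends of the path. The next lemma replaces it by a separate condition on each end. It is a simple instance of color coding [1].

**Lemma 10.** *Let $C$ be a tree and $Y\subseteq V(C)$. One can list in polynomial time at most $2\lceil\log_2n\rceil$ pairs $(D,D')$ of subsets of $V(C)$ with the following property. The path $F[u,v]$ in $C$ meets $Y$ if and only if $u\in D$ and $v\in D'$ for some listed pair.*

*Proof.* Number the components of $C-Y$ in binary. Choose a bit position and a value. Let $D$ consist of $Y$ and the components having that value in that position. Let $D'$ consist of $Y$ and the other components. A path avoids $Y$ exactly when its ends lie in one component of $C-Y$, and the assertion follows. $\square$

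### 4.2. The algorithm

Let $s\ge1$ and $0<\eta\le1$, and suppose that $J^*$ is feasible with $|J^*|\le s$. Then $F$ has at most $s+1$ trees. Number the links of $J^*$ along a complete ear sequence without repetitions, and put the unused links last.

Each link has two *slots*, one for each end. One more slot holds $t_0$ and precedes all ears. A *pattern* records the following information about $J^*$.

- The number of links, their division into ears, and the tree containing each slot.
- The largest link cost $M$, and a *budget* for each link. The budget is its cost rounded up to a multiple of $\eta M/s$, or zero if $M=0$.
- For each closed ear, two *witness* slots that precede the ear and whose path in $F$ meets $F[u_1,v_p]$.
- For each terminal, two witness slots, taken from the ears or the slot of $t_0$, whose path in $F$ contains the terminal.

The two witnesses may coincide. There are $((s+k)/\eta)^{O(s+k)}\,\mathrm{poly}$ patterns, and we try all of them.

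For a given pattern, each slot has a *domain*. Initially it is the node set of its tree, or $\{t_0\}$ for the extra slot. To *impose* a set $Y$ on two witnesses means to branch over the pairs $(D,D')$ of Lemma 10, intersecting the first domain with $D$ and the second with $D'$. A *realization* of an ear is a choice of distinct links that respects the domains of its slots and its budgets.

First impose $\{t\}$ on the witnesses of each terminal $t$. Then treat the ears from last to first. For a closed ear $i$, compute
$$Y_i=\bigcup V(F[u_1,v_p]),\tag{2}$$
where the union is over its realizations, and impose $Y_i$ on its witnesses.

The set (2) can be computed in polynomial time by trying all choices of the first and last links. The remaining links can be chosen independently, because in an ear with three or more links, different links join different pairs of trees. Notice also that the domains of an ear do not change after it has been treated.

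### 4.3. Finding the links

Now treat the ears from first to last. For an open ear, choose any realization. For a closed ear $i$, the witnesses have already received nodes from their domains. By Lemma 10, the path between them contains a node $y\in Y_i$. Choose a realization with $y\in F[u_1,v_p]$.

For each link outside the ears, choose any link between the prescribed trees that is within its budget. A branch is abandoned if one of these choices is impossible. We return the cheapest feasible set found over all patterns and branches.

**Lemma 11.** *If $J^*$ is feasible and $|J^*|\le s$, the algorithm returns a feasible $J$ with $|J|\le s$ and $c(J)\le(1+\eta)c(J^*)$. It takes time $((s+k)/\eta)^{O(s+k)}\,\mathrm{poly}$.*

*Proof.* Consider the pattern of $J^*$. We claim that in some branch every domain keeps the node that its slot has in $J^*$. For the terminals this follows from Lemma 10. If it holds when a closed ear $i$ is treated, then the corresponding ear of $J^*$ is a realization. Its path $F[u_1,v_p]$ is therefore contained in $Y_i$. So the path between the true witnesses meets $Y_i$, and Lemma 10 applies again.

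In this branch every choice is possible. The chosen realizations form an ear sequence: properties 1 and 2 depend only on the pattern, and the choice of $y$ gives property 3. The sequence is complete because every terminal lies between its witnesses. The chosen links join the same pairs of trees as those of $J^*$, so $F\cup J$ is connected. By Lemma 9, $J$ is feasible. Its cost is at most $c(J^*)+\eta M\le(1+\eta)c(J^*)$.

Each pattern has at most $(2\lceil\log_2n\rceil)^{s+k}\le n\,(s+k)^{O(s+k)}$ branches, which gives the running time. $\square$

## 5. Choosing the threshold

A small threshold makes the error per link small, but it creates more outer edges. Lemma 2 gives a value at which the total error is small and the number of links is still bounded.

**Theorem 2.** *For arbitrary nonnegative costs, a survivable set of cost at most $(1+\varepsilon)\,\mathrm{opt}$ can be found deterministically in time $\kappa^{O(\kappa)}\,\mathrm{poly}$, where $\kappa=k\,e^{O(1/\varepsilon)}$. For fixed $\varepsilon$ this is $k^{O(k)}\,\mathrm{poly}$.*

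*Proof.* Put $\eta=\varepsilon/400$. Try every $\theta$ that is zero or an edge cost, and every integer $h$ with $0\le h\le ke^{1/\eta}$. For each choice, construct $F$ and the links. Run the algorithm of Section 4 with $s=13(k+h)$, and apply Lemma 8 to its output, if there is one. Keep the cheapest result. The running time follows from Lemma 11.

Let $H^*$ be optimal. List its edge costs as $a_1\ge a_2\ge\cdots$, followed by zeros. By Lemma 2, one of our choices satisfies
$$\theta=a_{h+1},\qquad(k+h)\theta\le\eta\,\mathrm{opt}.$$
Outer edges cost more than $\theta$, so $H^*$ has at most $h$ of them. Lemmas 7 and 11 give a feasible $J$ with $|J|\le s$ and
$$c(F)+c(J)\le(1+\eta)(1+25\eta)\,\mathrm{opt}.$$
Lemma 8 adds at most $(12k+24s)\theta\le324\eta\,\mathrm{opt}$. The total is at most $(1+\varepsilon)\,\mathrm{opt}$. $\square$

## 6. The case of higher requirements

In this section an edge may be bought several times, and each copy is paid for. Fix an integer $R\ge2$. Each pair of terminals has a requirement $r(u,v)\in\{1,\dots,R\}$. A *network* is a connected spanning multigraph with $r(u,v)$ edge-disjoint paths between each such pair, and opt is now the minimum cost of a network. We show that some nearly optimal network consists of $O(k)$ optimal two-terminal networks and a forest.

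### 6.1. Preliminaries

Since an edge can be replaced by a shortest path, we may assume that $G$ is complete and that $c$ satisfies the triangle inequality. Splitting nodes into copies at distance zero, we may also assume that some minimum spanning tree $B$ has maximum degree at most three. At most $2n$ nodes are needed for this.

Now $R$ copies of $B$ form a network, which is optimal if $c(B)=0$. Otherwise scale the costs so that $c(B)=1$. Then $1\le\mathrm{opt}\le R$. Put
$$\alpha=\frac{\varepsilon}{53R},\qquad\mu=\frac{80R}{\alpha},\qquad\ell=\Bigl\lceil\frac{16R}{\alpha}\Bigr\rceil+1,\qquad\lambda_i=\frac{\alpha}{k}\,\mu^{2(i-\ell)}\quad(i\ge0).$$
Constants in $O(\cdot)$ may depend on $R$ and $\varepsilon$ in this section.

**Lemma 12.** *By deleting edges, one can divide $B$ into $N=O(k)$ subtrees, called cells, each of cost at most $\lambda_0$, so that every edge of a cell costs at most $\alpha/N$.*

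*Proof.* Root $B$ at a leaf. While the component of the root costs more than $\lambda_0$, take a lowest node in it whose subtree costs more than $\lambda_0$, and delete the edges to its at most two children. Each step removes cost greater than $\lambda_0$ from the component of the root. We end with $p\le1+2/\lambda_0$ subtrees of cost at most $\lambda_0$.

Apply Lemma 2, with $\eta=\alpha$, to the costs of the remaining edges, and delete the $h$ most expensive ones, or all of them if there are fewer. Then $N\le p+h$ and the bounds follow. $\square$

The next lemma and its proof are essentially those of Kleitman and West [14].

**Lemma 13.** *A connected simple graph with $s$ nodes of degree at least three has a spanning tree with at least $s/4$ leaves.*

*Proof.* Assume $s>0$, and start with the full star of a node of degree at least three. We grow a tree in which only leaves have neighbors outside the tree. A leaf is *dead* if it has no such neighbor. Let $\Phi$ be three times the number of leaves, plus the number of dead leaves, minus the number of tree nodes whose degree in the graph is at least three. Initially $\Phi\ge0$. Apply the first possible step below.

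1. If a leaf has $j\ge2$ outside neighbors, attach them. Then $\Phi$ grows by at least $3(j-1)-j>0$.
2. If an outside node has at least two neighbors in the tree, attach it to one of them. Another one becomes dead, so $\Phi$ does not decrease.
3. Otherwise attach an outside neighbor $y$ of a leaf. If $y$ has degree at most two, $\Phi$ does not decrease. If not, attach also its $j\ge2$ other neighbors, and $\Phi$ grows by at least $3(j-1)-(j+1)\ge0$.

At the end all leaves are dead, and $\Phi\ge0$ gives the result. $\square$

### 6.2. The shape of an optimal network

Let $H^*$ be an optimal network. We show that, at a suitable scale, it looks like a collection of paths almost everywhere. The construction is used only in the analysis.

**Lemma 14.** *There is a partition of $V$ into groups, each a union of cells of diameter at most $\Delta$, and a choice of $z$ special groups, such that*

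(a) *every terminal is in a special group;*

(b) *every nonspecial group is joined by edges of $H^*$ to at most two other groups;*

(c) *$(z+k)\Delta\le13\alpha$.*

*Here $\Delta$ bounds the diameter of each whole group.*

*Proof.* Subdivide the edges of $G$ into parts of cost at most $\lambda_0$. We proceed in rounds $i=1,\dots,\ell$. Round $i$ starts with a tree $Y_i$ in the subdivided graph that has two properties. First, $c(Y_i)\le2R$. Second, each cell has a *center* in $Y_i$ at distance at most $2\lambda_i/\mu$ from all of its nodes. Initially $Y_1=B$.

Divide $Y_i$ into edge-disjoint subtrees, called *pieces*, of cost at most $3\lambda_i$. Unless there is only one piece, we can make each cost at least $\lambda_i$. Indeed, while the tree costs more than $3\lambda_i$, take a lowest node whose subtree costs at least $\lambda_i$, and split off branches below it of total cost between $\lambda_i$ and $2\lambda_i$.

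Assign each cell to a piece containing its center. The cells assigned to one piece, if any, form a group. Its diameter is at most $3\lambda_i+4\lambda_i/\mu\le4\lambda_i$, and we put $\Delta=4\lambda_i$.

Call an edge of $H^*$ *long* if it costs more than $\mu\lambda_i$, and *medium* if its cost is in $(\lambda_i/\mu,\mu\lambda_i]$. Let $m_i$ be the total cost of the medium edges. These intervals are disjoint for different rounds, so $\sum_im_i\le R$.

Define a simple graph $\Gamma$ on the pieces. Two pieces are adjacent if they share a node, or if an edge of $H^*$ that is not long joins their groups. This graph is connected. Let $s$ be the number of pieces of degree at least three.

Declare a group special if its piece has degree at least three, if it contains a terminal, or if it contains an end of a long edge. Then (a) and (b) hold, and $z\le s+k+2R/(\mu\lambda_i)$. Hence
$$(z+k)\Delta\le4s\lambda_i+8k\lambda_i+8R/\mu\le4s\lambda_i+9\alpha.$$
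If $s\lambda_i\le\alpha$, we are done.

Otherwise, take a spanning tree of $\Gamma$ with at least $s/4$ leaves. Each of its edges gives a *connecting path* between two pieces. This path has cost zero if the pieces share a node. If not, it has cost at most $c(e)+4\lambda_i/\mu$, where $e$ is the corresponding edge of $H^*$.

Discard the leaf pieces. Let $Y_{i+1}$ be a spanning tree of the union of the other pieces and the connecting paths between them. This union is nonempty because $\Gamma$ has at least four nodes. There are at most $2R/\lambda_i$ pieces, so
$$c(Y_{i+1})\le c(Y_i)-\frac{s\lambda_i}{4}+\frac{2R}{\lambda_i}\cdot\frac{5\lambda_i}{\mu}+m_i\le c(Y_i)-\frac{\alpha}{8}+m_i.$$
Summing over the rounds gives
$$c(Y_{i+1})\le1+R-i\alpha/8\le2R-i\alpha/8.\tag{3}$$

Each old center is within $3\lambda_i+\mu\lambda_i+4\lambda_i/\mu$ of a node of $Y_{i+1}$, which we take as the new center. Its distance to any node of the cell is at most
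$$(\mu+3+6/\mu)\lambda_i\le2\mu\lambda_i=2\lambda_{i+1}/\mu.$$
Thus the next round can start. The right-hand side of (3) is negative for $i=\ell$, so some round succeeds. $\square$

### 6.3. Finding the network

Choose one node in each cell. These nodes and the terminals are called *portals*. A *plan* is a list of at most $R(N+k)$ quadruples $(a_j,b_j,q_j,X_j)$. Here $a_j\ne b_j$ are portals, $1\le q_j\le R$, and the $X_j$ are pairwise disjoint, possibly empty, unions of cells.

To *execute* a plan, solve for each $j$ the two-terminal problem on $X_j\cup\{a_j,b_j\}$, with $R$ copies of each edge and $q_j$ paths required between $a_j$ and $b_j$. Take the union of the solutions, adding multiplicities. Then make it a connected spanning multigraph at minimum additional cost.

**Lemma 15.** *The execution of some plan gives a network of cost at most $\mathrm{opt}+53R\alpha$.*

*Proof.* Take the groups of Lemma 14, and call two groups adjacent if an edge of $H^*$ joins them. Let $X$ be the union of the groups in one connected component of the nonspecial groups. By (b), $X$ is adjacent to at most two special groups. If there are two, choose a maximum family of edge-disjoint paths of $H^*$ between them that have nonempty interior contained in $X$. We call these paths *strands*. Each edge of $H^*$ between two different special groups is also a strand.

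Let $M$ be the multigraph on the special groups with one edge for each strand. By Menger's theorem in each $X$, every cut of $M$ extends to a cut of $H^*$ of the same size. So $M$ is connected, and it meets the requirements between terminals in different groups.

As in [16], extract $R$ maximal forests from $M$ one after another, and keep only their edges. Every cut keeps either all its edges or at least $R$ of them. At most $Rz$ strands remain, with at most $R$ between any two groups.

*The plan.* Choose a portal in each special group. In each remaining strand, replace both ends by the chosen portals of their groups. We form three kinds of quadruples.

- The strands through one set $X$ give one quadruple. Here $q_j$ is their number, and $X_j$ is the union of the cells visited by their interiors.
- A strand consisting of one edge gives a quadruple with $q_j=1$ and $X_j=\emptyset$.
- Each terminal other than the chosen portal of its group is joined to that portal by $R$ parallel edges. This gives a quadruple with $q_j=R$ and $X_j=\emptyset$.

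There are at most $Rz+k$ quadruples. The multigraph with $q_j$ copies of each edge $a_jb_j$ is connected and meets all requirements. Hence the union of the two-terminal solutions is connected and meets them too, and the execution gives a network.

*Its cost.* Let $K_j$ consist of the $q_j$ paths that define quadruple $j$. Let $K$ be the union of the $K_j$, with multiplicities, and let $Y\supseteq T$ be its node set. Let $D$ be a cheapest edge set connecting every node to $Y$. By the greedy algorithm we may take $D\subseteq B$.

Moving the ends of the strands adds at most $2Rz\Delta$ to their cost, and the edges added at the terminals cost at most $Rk\Delta$. One set connecting every node to $Y$ consists of the edges of $H^*$ outside the remaining strands, together with an edge from each old end to its portal. Therefore
$$c(K)+c(D)\le\mathrm{opt}+4Rz\Delta+Rk\Delta\le\mathrm{opt}+52R\alpha.\tag{4}$$

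Direct $D$ toward $Y$, so that each node outside $Y$ has one *parent edge*. Consider a cell $C$ contained in $X_j$. It meets $Y$, and all its nodes in $Y$ lie on $K_j$. In $C$, keep the edges of $D$ with both ends in $C$.

Every resulting component that misses $Y$ has a node whose parent edge joins two cells. The tree $B$ has only $N-1$ such edges, so there are fewer than $N$ of these components over all cells. We can connect them to $Y$ within their cells by adding one cell edge for each. By Lemma 12 this costs at most $\alpha$ in total.

In this way every $K_j$ is extended to a solution of its two-terminal problem, after discarding copies of an edge beyond $R$. The nodes outside $Y\cup\bigcup_jX_j$ can be attached by their parent edges, which have not been used so far. So the execution costs at most $c(K)+c(D)+\alpha$, and (4) completes the proof. $\square$

**Theorem 3.** *Fix $R$ and $\varepsilon$. Suppose that edges may be bought several times, that all nodes must be connected, and that the requirements between the $k$ terminals are at most $R$. Then a network of cost at most $(1+\varepsilon)\,\mathrm{opt}$ can be found deterministically in time $k^{O(k)}\,\mathrm{poly}$.*

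*Proof.* Since $N=O(k)$, there are $k^{O(k)}$ plans. Execute each of them by Lemma 1, and keep the cheapest result that meets the requirements. Lemma 15 gives the bound, because $53R\alpha=\varepsilon\le\varepsilon\,\mathrm{opt}$. $\square$

## 7. Final remarks

We have shown that spanning survivable networks can be approximated arbitrarily well by combining two-terminal solutions, with the exponential part of the work depending only on the number of terminals, the accuracy and the largest requirement. By [8], the dependence on $k$ in Theorem 2 cannot be made polynomial unless P = NP. It also matters that every node must be connected. If nodes may be omitted, the problem contains the Steiner tree problem and has no approximation scheme, even with two protected terminals, unless P = NP.

The two schemes depend too heavily on $\varepsilon$ to be implemented as they stand. The algorithm of Theorem 1 is much lighter, since it needs $O(n^2)$ two-terminal problems and one Steiner tree computation. It may be useful for producing upper bounds in a branch-and-cut code based on the partition inequalities.

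Two questions are left unanswered here. One is whether the SNDP can be solved exactly in time $f(k)\,\mathrm{poly}$. The other is whether Theorem 3 remains true for requirements above two when each edge can be bought only once.
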